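# MINIMAX VARIANCE WITH $N$ ESTIMATING EQUATIONS IN MULTIVARIATE $\varepsilon$-CONTAMINATION MODELS

Claude

*Autonomous unpublished manuscript*

Minimax variance estimation of an $m$-dimensional location parameter is studied for error distributions $(1-\varepsilon)H+\varepsilon G$. Here $H$ is a known normal scale mixture with finite mean precision. Collins and Wiens (1985) solve the problem, with $m$ estimating equations, when $G$ is spherically symmetric. We assume only that $G$ is centrally symmetric, and allow the optimal combination of any $N$ fixed odd estimating functions. The risk is the largest eigenvalue of the asymptotic covariance matrix. As $m\to\infty$, the minimax risk stays bounded if and only if $\log N$ is at least of order $\sqrt m$. When $\log N\sim(\pi/2)b\sqrt m$ we find its exact limit. For normal $H$ the limit is the value of Huber's univariate problem with the score restricted to entire functions of exponential type $b$. For $\varepsilon\le 0.1$ and $b\le0.4\,\varepsilon^{1/6}$, that problem is solved by a sine wave. As $b\to\infty$, the limit exceeds the unrestricted bound by an amount of exact order $b^{-3}$.

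*AMS subject classifications.* Primary 62F35; secondary 62F12, 62H12.

*Key words and phrases.* Robust estimation, minimax variance, estimating equations, entire functions of exponential type.

**1. Introduction and summary.** Huber (1964) found the minimax variance M-estimator of a real location parameter in the model

$$F=(1-\varepsilon)H+\varepsilon G, \tag{1.1}$$

with $H$ strongly unimodal and $H,G$ symmetric. Collins and Wiens (1985) dispensed with strong unimodality. Their theory also covers the $m$-dimensional problem of Maronna (1976) and Huber (1977), provided that $G$ is spherically symmetric. For a multivariate $t$ distribution, their minimax variance per coordinate is bounded in $m$.

They describe the restriction on $G$ as severe, and adopt it in order to remove bias. For location, however, invariance of $G$ under $x\mapsto-x$ already removes the bias. We ask how far a theory based on fixed estimating equations can be extended to this larger model. The statistician may choose any $N\ge m$ odd estimating functions, and may combine them in the way that is best for the true $F$. Let $V_{m,N}$ be the resulting minimax asymptotic variance in the worst direction.

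Let $H$ be a normal scale mixture with finite mean precision, and let $m\to\infty$. We show that $V_{m,N}$ has exact order $m/\log^2N$ for $m^{1+\alpha}\le N\le e^{C\sqrt m}$, where $\alpha,C>0$ are fixed. We also determine its asymptotic constant when, in addition, $m^{-1/4}\log N\to\infty$. For standard normal $H$, and $\log N\sim(\pi/2)b\sqrt m$ with $0<b<\infty$, the result is

$$V_{m,N}\longrightarrow\inf_\psi\ \sup_F\ \frac{\int\psi^2\,dF}{(\int\psi'\,dF)^2}. \tag{1.2}$$

Here $F$ runs over Huber's *univariate* contaminated normal model, and $\psi$ over the bounded odd functions with spectrum in $[-b,b]$. A limit on the number of equations thus becomes a limit on the bandwidth of a single score. If $H$ is standard normal, $\varepsilon\le0.1$ and $m^{1/4}\ll\log N\ll m^{1/2}$, then

$$V_{m,N}\sim\frac{\pi^2}{4}\,\frac{\varepsilon}{1-2\varepsilon}\,\frac{m}{\log^2N}. \tag{1.3}$$

Related effects of dimension are known for bias. The spatial median can have bias of order $\varepsilon\sqrt m$ (Lai, Rao and Vempala, 2016), which Tukey's median avoids (Chen, Gao and Ren, 2018). Chen and Cherapanamjeri (2023) find a loss of order $\sqrt m$ due to affine equivariance. The variance breakdown of Donoho and Montanari (2015) concerns regression with dimension proportional to the sample size, whereas here the sample size tends to infinity first. Newey (1988) attains efficiency with a growing number of moment conditions when the dimension is fixed. These works do not give the number of equations needed over a contamination neighborhood.

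Two devices are borrowed from the study of approximate rank. One is symmetrization combined with a trace norm bound (Razborov, 2003). The other is rank reduction by random projection (see Lee and Shraibman, 2009), which we apply to the tensor embedding of Krivine (1979). We combine them with the Riccati expression $2\psi'-\psi^2$ on which the theory of Collins and Wiens is built.

Section 2 contains the limit theorem. Section 3 treats the normal and $t$ distributions and gives the sine solution. Section 4 determines what happens as $b\to\infty$.

**2. The general theory.** Fix $\varepsilon\in(0,1)$. Let $Z$ be standard normal in $\mathbb R^m$, $m\ge3$, with first coordinate $Z_1$. We assume throughout:

- (H.1) $H$ is the law of $SZ$, where $S>0$ is independent of $Z$ and has a law not depending on $m$;
- (H.2) $ES^{-2}<\infty$.

Let $\mathcal F$ consist of the distributions (1.1) for which $G$ has an even, bounded, compactly supported density. (Our upper bounds hold for every centrally symmetric $G$.) Let $\Psi$ be the class of odd, locally Lipschitz $\phi:\mathbb R^m\to\mathbb R$ with $E_H(\phi^2+|\nabla\phi|)<\infty$.

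Let $\mathcal E\subset\Psi$ be a linear space with basis $\phi_1,\dots,\phi_N$, and put $A=(E_F\partial_j\phi_i)$, $B=(E_F\phi_i\phi_j)$. Under the usual regularity conditions, the best combination of the equations $\sum_l\phi_i(X_l-\tau)=0$ estimates the location $\tau$ with asymptotic covariance $(A^TB^{-1}A)^{-1}$ (Hansen, 1982). For $N=m$ this is the covariance of an M-estimator. Let $V(\mathcal E,F)$ be its largest eigenvalue, taken to be $\infty$ if $A^TB^{-1}A$ is singular. Define

$$V(\mathcal E)=\sup_{F\in\mathcal F}V(\mathcal E,F),\qquad V_{m,N}=\inf\{V(\mathcal E):\dim\mathcal E\le N\}.$$

For a unit vector $e$, put $J_e(\phi)=2\partial_e\phi-\phi^2$. On the line, put $J(\eta)=2\eta'-\eta^2$. Maximizing a quadratic gives

$$1/V(\mathcal E,F)=\min_e\max_{\phi\in\mathcal E}E_FJ_e(\phi). \tag{2.1}$$

Since $J_e(\phi)$ is even,

$$\Lambda_e(\phi):=\inf_{F\in\mathcal F}E_FJ_e(\phi)=(1-\varepsilon)E_HJ_e(\phi)+\varepsilon\operatorname*{ess\,inf}J_e(\phi). \tag{2.2}$$

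The first lemma is a variant of Lemma 4 of Collins and Wiens (1985). It holds in every dimension, including one.

**LEMMA 1.** *If $\phi$ is locally Lipschitz and $J_e(\phi)\ge-\lambda$ a.e., then $\phi^2\le\lambda$ everywhere.*

**PROOF.** Otherwise the restriction $u$ of $\phi$ to some line parallel to $e$ satisfies $2u'\ge u^2-\lambda$ a.e. and $u(0)^2>\lambda$. Replacing $u(x)$ by $-u(-x)$ if necessary, suppose that $u(0)\ge0$. Then $u$ increases on $[0,\infty)$, and $x\le\int_{u(0)}^\infty2(v^2-\lambda)^{-1}dv<\infty$ for every $x>0$. This is impossible. $\square$

**LEMMA 2.** *Every family $\phi_e\in\mathcal E$ satisfies $1/V(\mathcal E)\ge\inf_e\Lambda_e(\phi_e)$. There is a bounded Borel map $e\mapsto\phi_e\in\mathcal E$ such that $\Lambda_e(\phi_e)\ge1/V(\mathcal E)$ for all $e$.*

**PROOF.** The first statement follows from (2.1).

For the second, fix $e$. The sets $\{\phi\in\mathcal E:E_FJ_e(\phi)\ge1/V(\mathcal E)\}$, $F\in\mathcal F$, are compact, because $E_F\phi^2$ is positive definite on $\mathcal E$. Any finitely many of them intersect, by (2.1) and the minimax theorem applied to mixtures of the corresponding $F$'s. Hence they all intersect.

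Now $\Lambda_e(\phi)$ is upper semicontinuous in $(e,\phi)$, and strictly concave in $\phi$ where it is finite. It therefore has a unique maximizer $\phi_e$, and the maximum is at least $1/V(\mathcal E)$. The maximizers are bounded in $\mathcal E$, since $E_FJ_e(\phi_e)\ge0$ for a fixed $F$. For compact $C\subset\mathcal E$, the function $e\mapsto\max_C\Lambda_e$ is upper semicontinuous, so $\{e:\phi_e\in C\}$ is Borel. $\square$

We now define the limiting problem. Let $\mathcal B$ be the class of entire functions of exponential type at most 1 which are real, odd and bounded on $\mathbb R$. Write $\|\eta\|$ for the supremum of $|\eta|$ on $\mathbb R$. Each $\eta\in\mathcal B$ satisfies

$$|\eta(z)|\le\|\eta\|e^{|\operatorname{Im}z|},\qquad\|\eta'\|\le\|\eta\| \tag{2.3}$$

(Boas, 1954, Chapters 6 and 11). For $b,\mu\ge0$, put

$$K(b,\mu)=\sup\{EJ(\eta)(bZ_1):\eta\in\mathcal B,\ J(\eta)\ge-\mu\text{ on }\mathbb R\},$$

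$$1/W(b)=\sup_{\mu\ge0}\big\{(1-\varepsilon)E[S^{-2}K(b,\mu S^2)]-\varepsilon\mu\big\}. \tag{2.4}$$

Lemma 1 and (2.3) give $0\le K(b,\mu)\le2\sqrt\mu$. The function $K(b,\cdot)$ is also concave and nondecreasing, and hence continuous.

The function $\eta_0(y)=\pi^{-1}\int_0^y(2\sin(u/2)/u)^2du$ belongs to $\mathcal B$ and is increasing, with $\|\eta_0\|=1$ and $\eta_0'(0)=1/\pi$. Using $\sqrt\mu\,\eta_0$ in the definition of $K$, we see that $0<W(b)<\infty$ and

$$W_*\le W(0)\le\pi^2W_*,\qquad\text{where }W_*=\frac{\varepsilon}{(1-\varepsilon)^2(ES^{-1})^2}.$$

**THEOREM 3.** *Assume (H.1) and (H.2). Let $m\to\infty$ and $N=N(m)\ge m$, and put*

$$b_m=\frac{2\log N}{\pi\sqrt m},\qquad\tilde b_m=\frac{2\log(N/m)}{\pi\sqrt m}.$$

*(A) If $b_m\to b\in[0,\infty)$ and $m^{-1/4}\log N\to\infty$, then*

$$b_m^2V_{m,N}\to W(b).$$

*(B) If $b_m\to0$, then $\liminf b_m^2V_{m,N}\ge W_*$. If also $N/m\to\infty$, then $\limsup\tilde b_m^2V_{m,N}\le W(0)$.*

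The second condition in (A) is automatic when $b>0$. On passing to subsequences, the theorem gives the order $m/\log^2N$ stated in Section 1.

Four lemmas precede the proof. Let $P_l$ be the Gegenbauer polynomials for the unit sphere of $\mathbb R^m$, with $P_l(1)=1$. We use two classical facts (Müller, 1966). First, the operator which replaces $f(e)$ by the mean of $f$ over $\{\theta:|\theta|=1,\ \theta\cdot e=t\}$ multiplies spherical harmonics of degree $l$ by $P_l(t)$. Second,

$$P_l(t)=E\big(t+iU\sqrt{1-t^2}\big)^l, \tag{2.5}$$

where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

For $k=\sum a_lP_l$, write $\|k\|_*=\sum|a_l|$. Let $e_1$ be the first coordinate vector. Call an odd, locally Lipschitz function of the form $\phi(x)=k(|x|,x_1/|x|)$ *$(N,\lambda)$-admissible* if

$$J_{e_1}(\phi)\ge-\lambda\ \text{ a.e.},\qquad\|k(r,\cdot)\|_*\le\sqrt{N\lambda}\ \text{ for all }r>0.$$

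In that case $\sigma\phi(\sigma x)$ is $(N,\lambda\sigma^2)$-admissible for every $\sigma>0$.

**LEMMA 4.** *If $\dim\mathcal E\le N$, there are $\lambda\ge0$ and an $(N,\lambda)$-admissible $\phi\in\Psi$ with*

$$1/V(\mathcal E)\le(1-\varepsilon)E_HJ_{e_1}(\phi)-\varepsilon\lambda. \tag{2.6}$$

**PROOF.** Take $\phi_e$ from Lemma 2, and put $\lambda_e=-\operatorname{ess\,inf}J_e(\phi_e)$. By (2.2), $\lambda_e$ is bounded and Borel. By Lemma 1, $\phi_e^2\le\lambda_e$. For a uniformly distributed orthogonal matrix $Q$, put

$$\phi(x)=E\,\phi_{Qe_1}(Qx),\qquad\lambda=E\,\lambda_{Qe_1}.$$

The concavity of $J_{e_1}$ and the invariance of $H$ give (2.6) and $J_{e_1}(\phi)\ge-\lambda$.

Moreover $\phi(x)=k(|x|,x_1/|x|)$, where $k(r,t)$ is the mean of $\phi_e(r\theta)$ over pairs of unit vectors with $e\cdot\theta=t$. Fix $r$ and write $\phi_e(r\theta)=\sum_jc_j(e)f_j(\theta)$. Here there are at most $N$ functions $f_j$, orthonormal for the uniform distribution on the sphere. Then $\sum_j\|c_j\|_2^2\le\lambda$.

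Let $\Pi_l$ be the projection on harmonics of degree $l$. The coefficient of $P_l$ in $k(r,\cdot)$ is $\sum_j\langle\Pi_lc_j,\Pi_lf_j\rangle$. Two applications of the Cauchy–Schwarz inequality give $\|k(r,\cdot)\|_*\le\sum_j\|c_j\|_2\le\sqrt{N\lambda}$. $\square$

In the next two lemmas, $N\ge m$, $b_m\to b<\infty$, and $s=b_m\sqrt m=(2/\pi)\log N$.

**LEMMA 5.** *Let $k$ be real and odd on $[-1,1]$, with $|k|\le1$ and $\|k\|_*\le\sqrt N$. For $m\ge m_0$ there is an odd function $f$, analytic on $|y|<s/2$ and real for real $y$, such that on this disc*

$$|k(y/s)-f(y)|\le1/m\quad(y\text{ real}),\qquad|f(y)|\le2\exp(|\operatorname{Im}y|+o(1)).$$

*The term $o(1)$ is locally uniform in $y$. Neither it nor $m_0$ depends on $k$.*

**PROOF.** Let $k=\sum a_lP_l$, $\delta=m^{-1/8}$ and $\rho=1-2\delta$. Define

$$k^*(z)=\sum_la_l\,E\big[(z+iU\sqrt{1-z^2})^l\,1\{|U|\le\delta\}\big].$$

Only odd $l$ occur, and by the symmetry of $U$ each expectation is an odd real polynomial. On $|z|\le\rho$ its modulus is at most $(\rho+\sqrt2\,\delta)^l\le1$. Thus $k^*$ is analytic and bounded by $\sqrt N$ on $|z|<\rho$.

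On $[-1,1]$, (2.5) and the usual bound for spherical caps give, for large $m$,

$$|k-k^*|\le\sqrt N\,P(|U|>\delta)\le2\sqrt N e^{-(m-1)\delta^2/2}\le1/m.$$

In particular $|k^*|\le2$ on the real diameter of the disc.

In either half disc, the harmonic measure of the arc at $z$ is $(2/\pi)|\arg((\rho+z)/(\rho-z))|$. Since $\log|k^*|$ is subharmonic,

$$|k^*(z)|\le2\exp\Big(\frac s2\Big|\arg\frac{\rho+z}{\rho-z}\Big|\Big).$$

Take $f(y)=k^*(y/s)$, and note that $s\to\infty$ and $\rho\to1$. $\square$

**LEMMA 6.** *Let $\phi_m$ be $(N,b_m^2\mu_m)$-admissible, with $E|\nabla\phi_m(Z)|<\infty$. Put $L_m=b_m^{-2}EJ_{e_1}(\phi_m)(Z)$.*

*(i) $L_m\le14\sqrt{\mu_m}$ for $m\ge m_1$, where $m_1$ depends only on the sequence $N(m)$.*

*(ii) If $\mu_m\to\mu<\infty$, then $\limsup L_m\le2\sqrt\mu$.*

*(iii) If also $m^{-1/4}\log N\to\infty$, then $\limsup L_m\le K(b,\mu)$.*

**PROOF.** Write $\phi_m=k(r,t)$, $\lambda=b_m^2\mu_m$, $R=|Z|$ and $T=\sqrt m\,Z_1/R$. Then $R$ and $T$ are independent, $ER^2=m$, $ET^2=1$ and $ET^4\le3$. Define

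$$\bar k(t)=m^{-1/2}E[R\,k(R,t)],\qquad\eta_m(y)=\bar k(y/s)/b_m.$$

We have $|\bar k|\le\sqrt\lambda$ by Lemma 1, and $\|\bar k\|_*\le\sqrt{N\lambda}$.

Gaussian integration by parts gives $EJ_{e_1}(\phi_m)(Z)=E[2Z_1\phi_m(Z)-\phi_m^2(Z)]$. Since $Ek^2(R,t)\ge\bar k^2(t)$, it follows that

$$L_m\le E\big[2T\eta_m(b_mT)/b_m-\eta_m^2(b_mT)\big]. \tag{2.7}$$

Apply Lemma 5 to $\bar k/\sqrt\lambda$ (or to $0$ if $\lambda=0$), obtaining $f_m$. For large $m$, $|f_m|\le6$ on the unit disc. Schwarz's lemma for $|y|\le1$, and the bound on $\bar k$ for $1<|y|\le s$, give

$$|\eta_m(y)|\le\sqrt{\mu_m}\,(6|y|+1/m). \tag{2.8}$$

Since $mb_m\ge1$, this proves (i).

Now let $\mu_m\to\mu$, and pass to a subsequence realizing $\limsup L_m$. By Montel's theorem we may suppose that $\sqrt{\mu_m}f_m$ converges locally uniformly in $\mathbb C$. The limit $\eta$ belongs to $\mathcal B$, and $\|\eta\|\le\sqrt\mu$.

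As $mb_m\to\infty$, the integrand in (2.7) converges locally uniformly in $T$. Its limit is $2T\eta(bT)/b-\eta^2(bT)$ if $b>0$, and $2T^2\eta'(0)$ if $b=0$. It is uniformly integrable by (2.8), and $T\to Z_1$ in law. Hence

$$\limsup L_m\le EJ(\eta)(bZ_1),$$

and (ii) follows from (2.3).

For (iii) it remains to show that $J(\eta)\ge-\mu$. In the coordinates $(r,t)$, admissibility says that

$$2(1-t^2)r^{-1}\partial_tk+2t\,\partial_rk-k^2\ge-\lambda.$$

Multiply by $r^2/m$ and integrate against the density of $R$, which is proportional to $r^{m-1}e^{-r^2/2}$. Integration by parts turns the second term into $(2t/m)E[R(R^2-m-1)k(R,t)]$. Its modulus is at most $4|t|\sqrt\lambda$, because $E(R^2-m-1)^2=2m+1$. Also $E[R^2k^2]/m\ge\bar k^2$. Thus, in the sense of distributions on $(-1,1)$,

$$2(1-t^2)m^{-1/2}\bar k'-\bar k^2\ge-\lambda-4|t|\sqrt\lambda.$$

(To justify this, use a test function in $t$ and a cutoff in $r$. The cutoff may be removed because $k$ is bounded.) Equivalently,

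$$2(1-y^2/s^2)\eta_m'-\eta_m^2\ge-\mu_m-4\sqrt{\mu_m}\,|y|\sqrt m/s^2.$$

The hypothesis of (iii) is that $\sqrt m/s^2\to0$. Passing to the limit gives $J(\eta)\ge-\mu$. $\square$

**LEMMA 7.** *Let $f(t)=\sum a_lt^l$ be an odd polynomial of degree at most $D$, with $\sum|a_l|\le\Gamma$ and $D,\Gamma\ge1$. There are odd polynomials $u_j,v_j$ on $\mathbb R^m$, $1\le j\le n\le Cm\Gamma^2D^2\log(2D)$, such that*

$$\Delta(e,\theta)=\sum_ju_j(e)v_j(\theta)-f(e\cdot\theta)$$

*satisfies $|\Delta|\le1/D$ and $|\nabla_\theta\Delta|\le1$ for all unit $e,\theta$. Here $\nabla_\theta$ is the spherical gradient and $C$ is absolute.*

**PROOF.** Put

$$u(e)=\bigoplus_l\operatorname{sign}(a_l)|a_l|^{1/2}e^{\otimes l},\qquad v(\theta)=\bigoplus_l|a_l|^{1/2}\theta^{\otimes l}.$$

These vectors have inner product $f(e\cdot\theta)$ and squared lengths at most $\Gamma$. Let $u_j=n^{-1/2}g_j\cdot u$ and $v_j=n^{-1/2}g_j\cdot v$, with independent standard normal vectors $g_j$. Bernstein's inequality for subexponential variables gives

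$$P\big(|\Delta(e,\theta)|>1/(2D)\big)\le2\exp\big(-cn/(\Gamma D)^2\big).$$

The sphere has a geodesic $1/(4D)$-net with at most $(C'D)^m$ points. So for $n$ of the stated size, some realization has $|\Delta|\le1/(2D)$ at all pairs of net points.

Along a great circle in either variable, $\Delta$ is a trigonometric polynomial of degree at most $D$. Its derivative there is at most $D\sup|\Delta|$. Hence $\sup|\Delta|\le1/(2D)+\frac12\sup|\Delta|$, and both claims follow. $\square$

**PROOF OF THEOREM 3.** *Lower bounds.* Let $\dim\mathcal E_m\le N$. Take $\phi_m$ and $\lambda=b_m^2\mu_m$ from Lemma 4. Let $L_m(\sigma)$ be the quantity of Lemma 6 for the function $\sigma\phi_m(\sigma x)$. That lemma applies, with $\mu_m\sigma^2$ in place of $\mu_m$, for almost every value $\sigma$ of $S$. Now (2.6) reads

$$0\le\frac1{b_m^2V(\mathcal E_m)}\le(1-\varepsilon)E[S^{-2}L_m(S)]-\varepsilon\mu_m. \tag{2.9}$$

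By Lemma 6(i), $S^{-2}L_m(S)\le14\sqrt{\mu_m}/S$. Therefore $\mu_m$ is bounded, and Fatou's lemma applies to the upper limit of (2.9).

Consider any subsequence along which $\mu_m\to\mu$. By Lemma 6(ii), the upper limit is at most

$$2(1-\varepsilon)\sqrt\mu\,ES^{-1}-\varepsilon\mu\le1/W_*.$$

Under the hypotheses of (A), it is at most $1/W(b)$, by Lemma 6(iii).

*Upper bounds.* In (A) we have $\tilde b_m/b_m\to1$. It therefore suffices to prove that

$$\limsup\tilde b_m^2V_{m,N}\le W(b)\quad\text{whenever }N/m\to\infty\text{ and }\tilde b_m\to b<\infty. \tag{2.10}$$

Fix $\mu,\gamma>0$. There are finitely many smooth $\chi_i\ge0$ with compact supports in $(0,\infty)$ and $\sum\chi_i\le1$, and functions $\eta_i\in\mathcal B$, such that

$$J(\eta_i)\ge-\mu u^2\quad\text{for all }u\in\operatorname{supp}\chi_i, \tag{2.11}$$

$$\sum_iE[\chi_i(S)S^{-2}]\;EJ(\eta_i)(bZ_1)\ge E[S^{-2}K(b,\mu S^2)]-\gamma. \tag{2.12}$$

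To obtain them, take a fine partition of unity on a large compact subinterval of $(0,\infty)$. Let $\eta_i$ nearly attain $K(b,\mu(\min\operatorname{supp}\chi_i)^2)$, and use the continuity of $K(b,\cdot)$.

For the rest of the proof put

$$L=\log(N/m),\quad s=(2/\pi)(L-\sqrt L),\quad\beta=s/\sqrt m,\quad\rho=1-1/s.$$

Then $s\to\infty$ and $\beta\sim\tilde b_m$. Define $y(t)=s\operatorname{artanh}(\rho t)$ and $k_i(t)=\eta_i(y(t))$. We have

$$(1-t^2)k_i'(t)=s\,\alpha(t)\,\eta_i'(y(t)),\qquad\alpha(t)=\frac{\rho(1-t^2)}{1-\rho^2t^2}\in[0,1]. \tag{2.13}$$

On the unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. By (2.3) and Cauchy's estimate, the $l$th Taylor coefficient of $k_i$ has modulus at most $\|\eta_i\|e^{\pi s/4}\rho^l$. Truncation at degree $D=\lceil s^3\rceil$ thus changes $k_i$ and $k_i'$ by $o(1)$ on $[-1,1]$.

Apply Lemma 7 to the truncation, with $\Gamma=O(se^{\pi s/4})$. We obtain kernels $q_i(e,\theta)=\sum_ju_{ij}(e)v_{ij}(\theta)$ for which $q_i(e,\theta)-k_i(e\cdot\theta)$ is $o(1)$ and has spherical gradient $O(1)$, uniformly. The total number of terms is $O(ms^9e^{\pi s/2})=o(N)$.

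Write $u=|x|/\sqrt m$, $\theta=x/|x|$ and $t=e\cdot\theta$. Let $\mathcal E$ be spanned by the odd functions $\chi_i(u)u^{-1}v_{ij}(\theta)$. For large $m$ its dimension is at most $N$. For every $e$ it contains

$$\phi_e(x)=\beta\sum_i\chi_i(u)u^{-1}q_i(e,\theta).$$

We have $\partial_et=(1-t^2)/|x|$ and $|\partial_eu|\le\beta/s$. Using (2.13), and Jensen's inequality for $\phi_e^2$, we find that uniformly in $e$ and $x$,

$$\beta^{-2}J_e(\phi_e)\ge\sum_i\chi_i(u)u^{-2}\big[2\alpha(t)\eta_i'(y(t))-\eta_i^2(y(t))\big]-o(1). \tag{2.14}$$

The bracket equals $\alpha J(\eta_i)-(1-\alpha)\eta_i^2$. On the support of $\chi_i$ it is at least $-\mu u^2$, by (2.11) and Lemma 1. So the sum in (2.14) is everywhere at least $-\mu$.

Under $H$, the law of $(u,y(t),\alpha(t))$ does not depend on $e$, and it converges to that of $(S,bZ_1,1)$. The sum in (2.14) is a bounded continuous function of this triple. Its expectation therefore tends to the left side of (2.12). By (2.2) and Lemma 2,

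$$\liminf\frac1{\beta^2V(\mathcal E)}\ge(1-\varepsilon)E[S^{-2}K(b,\mu S^2)]-\varepsilon\mu-\gamma.$$

As $\mu$ and $\gamma$ are arbitrary, (2.10) follows. $\square$

**REMARK 2.1.** The functions just constructed are smooth and compactly supported, and (2.14) holds at every point. The upper bounds therefore hold for all centrally symmetric $G$. No knowledge of $F$ is needed to attain the covariance $(A^TB^{-1}A)^{-1}$: one may estimate $A$ and $B$ at the coordinatewise median and take one Newton step. The lower bounds allow the weights given to the equations to depend on $F$, but they require the space $\mathcal E$ to be fixed in advance.

**3. Examples.** We first treat the normal case, where the limiting problem can be solved in closed form for small $\varepsilon$ and $b$.

**EXAMPLE 3.1.** Let $S\equiv1$. Then (2.4) becomes

$$1/W(b)=\sup_{\eta\in\mathcal B}\big\{(1-\varepsilon)EJ(\eta)(bZ_1)+\varepsilon\inf J(\eta)\big\}. \tag{3.1}$$

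For $b>0$, put $\psi(z)=b\eta(bz)$, so that $J(\psi)(z)=b^2J(\eta)(bz)$. The proof of Lemma 2 applies on the line to the space spanned by $\psi$. It shows that $W(b)/b^2$ is the right side of (1.2).

**THEOREM 8.** *Let $S\equiv1$, and put*

$$p=(1-\varepsilon)e^{-b^2/2},\qquad q=\varepsilon+\tfrac12(1-\varepsilon)(1-e^{-2b^2}),\qquad a=p/q.$$

*Then $1/W(b)\ge p^2/q-\varepsilon$. If $\varepsilon\le0.1$ and $0\le b\le0.4\,\varepsilon^{1/6}$, then $\eta_*(y)=a\sin y$ attains the supremum in (3.1), and*

$$W(b)=\frac{q}{p^2-\varepsilon q}.$$

**PROOF.** We have $J(\eta_*)=(1+a\cos y)^2-1-a^2$ and $(1-\varepsilon)EJ(\eta_*)(bZ_1)=2ap-a^2(q-\varepsilon)$. These give the first statement.

Assume now the stated bounds, and put $v=b^2$. Then $v\le0.075$, $v^3/\varepsilon\le0.005$ and $a\ge5$. The minimum of $J(\eta_*)$ is attained at the points

$$y_j=y_0+2\pi j\quad(j\in\mathbb Z),\qquad y_0=\arccos(-1/a).$$

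We shall construct probabilities $g_j$ such that $F_*=(1-\varepsilon)N(0,b^2)+\varepsilon\sum_jg_j(\delta_{y_j}+\delta_{-y_j})/2$ satisfies

$$E_{F_*}(\eta'-\eta_*\eta)=0\quad\text{for all }\eta\in\mathcal B. \tag{3.2}$$

This will suffice, for the expression in braces in (3.1) is then at most

$$E_{F_*}J(\eta)=E_{F_*}(2\eta_*\eta-\eta^2)\le E_{F_*}\eta_*^2=E_{F_*}J(\eta_*)=p^2/q-\varepsilon.$$

It is enough to prove (3.2) for $\eta(y)=\sin\omega y$, $0\le\omega\le1$. Indeed, by the Paley–Wiener theorem, $\eta((1-\delta)y)\,(2\sin(\delta y/2)/(\delta y))^2$ is an integral of such sines. As $\delta\downarrow0$, it and its derivative converge boundedly to $\eta$ and $\eta'$.

For $\eta=\sin\omega y$, the normal part of $F_*$ contributes to (3.2) the amount

$$(1-\varepsilon)e^{-v\omega^2/2}\big(\omega-ae^{-v/2}\sinh v\omega\big)=a\varepsilon\,d(\omega),$$

where

$$d(\omega)=e^{v(1-\omega^2)/2}\ell(\omega),\qquad\ell(\omega)=\omega+\frac{1-\varepsilon}{\varepsilon}e^{-v}(\omega\sinh v-\sinh v\omega).$$

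Here $\ell(0)=0$, $\ell(1)=1$ and $|\ell''|\le v^3/\varepsilon\le0.005$. Hence $|d''|\le1.04(v+2.01v+0.005)\le1/4$. Since $d(0)=0$ and $d(1)=1$, we also have $|d'-1|\le1/8$ and $0\le d\le1$.

Define $\xi=\xi_1\xi_2$ by

$$\xi_1(\omega)=d(1-\omega)-\omega d(\omega)/a,\qquad\xi_2(\omega)=\big(1-\omega(1-\omega)/a^2\big)^{-1}.$$

Substitution gives

$$a\xi(1-\omega)+(1-\omega)\xi(\omega)=a\,d(\omega). \tag{3.3}$$

Also $\xi(0)=1$, $\xi(1)=\cos y_0$ and $-\xi'(0)=d'(1)-a^{-2}\ge0.835$. The moduli of $\xi_1,\xi_1',\xi_1''$ are at most $1$, $1.55$, $0.75$. Those of $\xi_2,\xi_2',\xi_2''$ are at most $1.011$, $0.041$, $0.082$. Thus $|\xi''|\le0.97$.

The functions $e^{i\omega y_j}$ form an orthonormal basis of $L^2[0,1]$. Let $g_j$ be the coefficients in this basis of

$$\zeta(\omega)=i\big[\xi(1-\omega)-e^{iy_0}\xi(\omega)\big]/\sin y_0.$$

Two integrations by parts, using $\xi(1)=\xi(0)\cos y_j$, give

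$$g_j=\frac2{\sin y_0}\int_0^1\xi(1-\omega)\sin\omega y_j\,d\omega=\frac2{y_j^2}\Big[-\xi'(0)-\frac1{\sin y_0}\int_0^1\xi''(1-\omega)\sin\omega y_j\,d\omega\Big].$$

Since $|y_j|\ge\pi/2$, we have $\int_0^1|\sin\omega y_j|\,d\omega\le(1/2+1/(2\pi))^{1/2}<0.82$. Also $\sin y_0\ge0.979$. The last bracket is therefore at least $0.835-(0.97)(0.82)/0.979>0$.

So $g_j>0$ and $g_j=O(j^{-2})$, and $\sum g_je^{i\omega y_j}=\zeta(\omega)$ at every point of $[0,1]$. In particular $\sum g_j=\zeta(0)=1$. By (3.3), the discrete part of $F_*$ contributes to (3.2) the amount

$$\varepsilon\big[\omega\operatorname{Re}\zeta-a\sin y_0\operatorname{Im}\zeta\big]=\varepsilon\big[\omega\xi(\omega)-a\xi(1-\omega)-\xi(\omega)\big]=-a\varepsilon\,d(\omega).$$

This proves (3.2). $\square$

At $b=0$, Theorem 8 gives $W(0)=\varepsilon/(1-2\varepsilon)$ for $\varepsilon\le0.1$, and (1.3) follows. If $\varepsilon=0.1$ and $\log N\sim\pi\sqrt m/8$, then $b=1/4$ and $V_{m,N}\to3.28$ approximately. Huber's univariate minimax variance at this $\varepsilon$ is $1.49$.

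We have not determined the exact constant when $\log N=O(m^{1/4})$. However, suppose that $\varepsilon<1/2$ and $\log m\ll\log N\ll\sqrt m$. Then Theorems 3(B) and 8 place all limit points of $b_m^2V_{m,N}$ between $\varepsilon/(1-\varepsilon)^2$ and $\varepsilon/(1-2\varepsilon)$. At $\varepsilon=0.1$ these differ by $1.25\%$.

**EXAMPLE 3.2.** Let $S^{-2}$ be chi-squared with $k$ degrees of freedom. Then $H$ has density proportional to $(1+|x|^2)^{-(m+k)/2}$, as in Example 3.5 of Collins and Wiens (1985). They show that, for $m\ge k+4$ and spherical contamination, the least informative distribution is the substochastic $(1-\varepsilon)H$. The $m$ likelihood equations of $H$ are then minimax, with variance per coordinate

$$\frac{m+k+2}{(1-\varepsilon)k(m+k)}\longrightarrow\frac1{(1-\varepsilon)k}.$$

This boundedness fails under central symmetry, even with $\exp(o(\sqrt m))$ equations of any form in $\Psi$. In the Cauchy case $k=1$ we have $(ES^{-1})^2=2/\pi$. For $N\ge m$ and $\log N=o(\sqrt m)$, Theorem 3(B) gives

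$$V_{m,N}\ge(1+o(1))\,\frac{\pi^3\varepsilon}{8(1-\varepsilon)^2}\,\frac m{\log^2N}.$$

**4. Theory for large bandwidths.** We return to a general $S$, and ask how many equations make the restriction on their number negligible. Define

$$\Phi(c)=(1-\varepsilon)E\big[S^{-2}\{1-(|Z_1|-cS)_+^2\}\big]-\varepsilon c^2,\qquad1/V_\infty=\max_{c\ge0}\Phi(c).$$

For $S\equiv1$, $V_\infty$ is the minimax variance of Huber (1964).

**THEOREM 9.** *Assume (H.1) and (H.2).*

*(i) $V_{m,N}\ge V_\infty$ for all $m$ and $N$.*

*(ii) $W(b)/b^2$ is nonincreasing on $(0,\infty)$. There are positive $C_1,C_2$, depending on $\varepsilon$ and the law of $S$, such that for all large $b$,*

$$C_1b^{-3}\le W(b)/b^2-V_\infty\le C_2b^{-3}.$$

*(iii) Let $m\to\infty$ and $N\ge m$. Then $\limsup V_{m,N}<\infty$ if and only if $\liminf m^{-1/2}\log N>0$. Also $V_{m,N}\to V_\infty$ if and only if $m^{-1/2}\log N\to\infty$.*

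**PROOF.** (i) Take $\phi$ and $\lambda=c^2$ from Lemma 4, so that $|\phi|\le c$. For almost every value $\sigma$ of $S$,

$$\sigma^2EJ_{e_1}(\phi)(\sigma Z)=1-E(Z_1-\sigma\phi(\sigma Z))^2\le1-E(|Z_1|-c\sigma)_+^2.$$

Thus (2.6) gives $1/V(\mathcal E)\le\Phi(c)$.

(ii) Let $\psi_c(z)=\max(-c,\min(z,c))$. Put

$$\delta_b(c)=\inf_\psi E\big[(Z_1-\psi(Z_1))^2-(Z_1-\psi_c(Z_1))^2\big],$$

where $\psi$ runs over the bounded, odd, real functions of exponential type at most $b$ with $J(\psi)\ge-c^2$. The substitution $\psi(z)=b\eta(bz)$ turns (2.4) into

$$b^2/W(b)=\sup_{c\ge0}\big\{\Phi(c)-(1-\varepsilon)E[S^{-2}\delta_b(cS)]\big\}. \tag{4.1}$$

Monotonicity in $b$ follows. Each competing $\psi$ has $|\psi|\le c$, by Lemma 1, so that

$$(z-\psi)^2-(z-\psi_c)^2\ge(\psi-\psi_c)^2. \tag{4.2}$$

In particular $\delta_b\ge0$, and $\max\Phi\ge b^2/W(b)>0$.

To bound $\delta_b$ above, let $\kappa$ be an even Schwartz probability density with spectrum in $[-1,1]$. Put $\psi(z)=\int\psi_c(z-y/b)\kappa(y)\,dy$. This has type at most $b$, and $J(\psi)\ge-c^2$ by the concavity of $J$.

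The function $h(u)=\int|u-y|\kappa(y)\,dy-|u|$ decreases faster than any power of $|u|$. Since $\psi_c(z)=(|z+c|-|z-c|)/2$,

$$\psi(z)-\psi_c(z)=\big[h(b(z+c))-h(b(z-c))\big]/(2b).$$

Also $|z-\psi_c(z)|\le\min(|z-c|,|z+c|)$. Hence $(\psi-\psi_c)^2$ and $|z-\psi_c|\,|\psi-\psi_c|$ both have Lebesgue integrals $O(b^{-3})$, uniformly in $c$. Thus $\sup_c\delta_b(c)=O(b^{-3})$. With (4.1) and (H.2), this gives the upper bound.

To bound $\delta_b$ below, let $g$ be an even Schwartz function whose Fourier transform $\hat g$ is nonnegative, nonzero and supported in $2\le|\omega|\le3$. Then $g$ is orthogonal to every bounded function of type at most 1, while

$$\int|y|g(y)\,dy=-\frac1\pi\int\hat g(\omega)\omega^{-2}d\omega\ne0.$$

Restrict $c$ to a compact subset of $(0,\infty)$. For $y\ge-2bc$ we have $\psi_c(c+y/b)=c+\min(y,0)/b$. So, uniformly in $c$ and in the competing $\psi$,

$$\int_{-b}^b(\psi-\psi_c)(c+y/b)\,g(y)\,dy=\frac1{2b}\int|y|g(y)\,dy+O(b^{-2}).$$

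For large $b$, the Cauchy–Schwarz inequality gives $\int_{c-1}^{c+1}(\psi-\psi_c)^2dz\ge C'b^{-3}$. By (4.2), $\delta_b(c)\ge C''b^{-3}$ on the compact set. Here $C',C''>0$.

Finally, $\Phi$ is continuous, $\Phi(0)=0$, and $\Phi(c)\to-\infty$ as $c\to\infty$. So $\Phi\le\frac12\max\Phi$ outside a compact interval $I\subset(0,\infty)$. With positive probability, $S$ lies in a fixed compact subset of $(0,\infty)$. For $c\in I$ and large $b$, the term subtracted in (4.1) is therefore at least a fixed positive multiple of $b^{-3}$. This gives the lower bound.

(iii) Pass to a subsequence on which $b_m\to b\in[0,\infty]$. If $b=0$, then $V_{m,N}\to\infty$ by Theorem 3(B). If $0<b<\infty$, then $V_{m,N}\to W(b)/b^2$, which is finite and exceeds $V_\infty$ by (ii).

If $b=\infty$, then monotonicity in $N$ and Theorem 3(A) give $\limsup V_{m,N}\le W(b')/b'^2$ for every $b'\in(0,\infty)$. By (i) and (ii), $V_{m,N}\to V_\infty$. $\square$

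Thus, for small fixed $\delta$ and $m\to\infty$, the least $N$ with $V_{m,N}\le V_\infty+\delta$ has $\log N$ of exact order $\delta^{-1/3}\sqrt m$.
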